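# The Minimax Rate of MSE Estimation Without Held-Out Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model in production is often trained on every available label, and its mean squared error (MSE) is needed before new labels arrive. We determine how accurately this MSE can be estimated under a known covariate shift, with no assumption of stability, smoothness or model complexity. With $r$ retrainings, the minimax error has order $(1+s_*)^{-1/4}+(1+r)^{-1/2}$, where $s_*$ measures the random fluctuation in the number of useful labels. For a Poisson sample size, or for a fixed sample size with label noise, the best error is therefore $n^{-1/8}$, and order $n^{1/4}$ retrainings are necessary and sufficient. A simple one-step check model attains the rate. Our main contribution is the matching lower bound, whose first term holds even if the estimator knows the training algorithm and has unlimited unlabeled data and computation.

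## 1 Introduction

Labels for a deployed model usually arrive late. Its error must then be judged from the training data and unlabeled operational inputs. A test set would settle the matter, but only for a model that was not trained on it.

Anonymous (2023) proposed estimating the MSE in one step, through a *check model* fitted to the training data. Appealing to Vapnik's principle, they argued that this should be easier than first estimating the conditional mean and variance. Their Remark 3 argues heuristically that the approach tolerates arbitrary overfitting. Their formal bound treats the prediction model as fixed, and it contains complexity and approximation terms. This leaves a basic question: how accurately can any method estimate the MSE of an arbitrary model from the sample on which it was trained?

We answer this question up to absolute constants, for bounded labels and models with bounded second moment. The minimax error is

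$$(1+s_*)^{-1/4}+(1+r)^{-1/2}.$$

Without covariate shift or label noise, $s_*$ is the standard deviation of the sample size. The expected sample size plays no role.

The difficult part is the lower bound. Known impossibility proofs arrange for the data to leave two hypotheses undecided. Such an ambiguity is fragile, because a few more samples resolve it. We construct a distribution in which a new ambiguity arises whenever an old one is resolved, throughout a window of sample sizes of any prescribed length and position.

Our contributions are the following.

- We determine the minimax error jointly in the sample size, its fluctuation or the noise level, the covariate shift, and the number of retrainings.
- We prove that the exponent $1/8$ for Poisson samples and noisy labels cannot be improved, even with complete knowledge of the algorithm.
- We show that the rate persists for bounded models whose deployment shifts the inputs. Against black-box estimators, it also persists for labels with logarithmically many bits.

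## 2 Preliminary

We first define the problem and then review earlier work. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 2.1 Problem formulation

The training sample $D=((x_i,y_i))_{i=1}^N$ is drawn i.i.d. from $p_{tr}(x)p(y|x)$, with $y\in[-1,1]$. Operational data follow $p_{op}(x)p(y|x)$. Both input distributions are known, and $w=dp_{op}/dp_{tr}\le B$. Write $u(x)=\mathbb E[y|x]$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(p_{op})$.

A *training algorithm* $A$ is any measurable, possibly randomized, map from finite data sets to models with $\|f\|\le1$. For $f=A(D)$, the target is the random quantity

$$\mathrm{MSE}(f)=\mathbb E_{op}(y-f(x))^2=\|f\|^2-2\langle f,u\rangle+\mathbb E_{op}y^2. \tag{1}$$

We consider two settings.

**(R) Random sample size.** The law $p(y|x)$ is arbitrary. The size $N$ is independent of the samples and has a known log-concave law with mean $n$ and standard deviation $s$. Examples include constant, Poisson, binomial and uniform sizes. Put

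$$s_*=\min\{s,\ s/B+\sqrt{n/B}\}.$$

**(L) Label noise.** The size is $N=n$. For a known $\gamma\in[0,1/2]$, we have $p(\cdot|x)\ge\gamma U$ for all $x$, where $U$ is uniform on $[-1,1]$. The noise is otherwise unknown. Put

$$s_*=\sqrt{n\min\{\gamma,1/B\}}.$$

**Definition 1 (Minimax MSE estimation error).** An estimator with $r$ retrainings receives $D$ and $f=A(D)$. It may run $A$, with fresh randomness, on $r$ adaptively chosen data sets. Define

$$E_r=\sup_{p_{tr},\,p_{op}}\ \inf_{\widehat{\mathrm{MSE}}}\ \sup_{A,\ p(y|x)}\ \mathbb E\big|\widehat{\mathrm{MSE}}-\mathrm{MSE}(f)\big|.$$

The first supremum includes the choice of input space.

### 2.2 Related works

Three lines of work are relevant.

**Resampling methods.** Classical guarantees for cross-validation assume stability (Devroye & Wagner, 1979; Bousquet & Elisseeff, 2002). Nachum et al. (2025) prove lower bounds for cross-validation itself. Methods for general algorithms often change the target. Progressive validation evaluates a mixture of models (Blum et al., 1999), the coupled bootstrap estimates a risk at an inflated noise level (Oliveira et al., 2021), and wild refitting gives an upper bound (Wainwright, 2025).

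**Limits of error estimation.** The closest works are Gastpar et al. (2024a;b) and Feldman et al. (2026). They ask when the error of a known algorithm can be estimated from its training sample. They give positive results under stability, complexity or information constraints, and impossibility results at a fixed sample size. Elder (2016) uses codes to create similar ambiguities. Luo & Barber (2024) study black-box tests of an algorithm's average risk. These results do not give the minimax rate under (R) or (L).

**Ideas used in the proofs.** Our update is a least-squares correction of the kind used in online regression (Cesa-Bianchi et al., 1996) and multiaccuracy (Hébert-Johnson et al., 2018). The random blocks in our lower bound are inspired by the random monotone formulas of Talagrand (1996). We also use the secret sharing of Ito et al. (1989), and the familiar device of hiding information in real-valued labels (see Bartlett et al., 1996).

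## 3 Proposed method

We construct a check model $h$ that estimates the single number $\langle f,u\rangle$ in Eq. (1). It need not approximate $u$. All proofs are in the Appendix.

### 3.1 Upper bounding the MSE estimation error

A *split* is a randomized operation on $D$ that does not use $p(y|x)$. It either fails, written $D'=\bot$, or returns a data set $D'$ and $b$ released samples. We require that, given $D'\ne\bot$, the released samples are i.i.d. from $p(x)p(y|x)$ for a known $p$ with bounded ratio $a=dp_{op}/dp$. Its *cost* is

$$\delta=\mathrm{TV}(D',D)+\|a\|_\infty/b,$$

where TV is the total variation distance between the two laws.

Define random functions $h_t(D)$ recursively, starting from $h_0=0$. To compute $h_{t+1}(D)$, split $D$, and return $0$ on failure. Otherwise compute $f'=A(D')$ and $h'=h_t(D')$. Using the released samples, set

$$\hat c=\frac1b\sum_{i=1}^b a(x_i)f'(x_i)\big(y_i-h'(x_i)\big),\qquad h_{t+1}(D)=\mathrm{clip}_{[-1,1]}(h'+\hat cf'). \tag{2}$$

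Every call uses fresh randomness. Computing $h_t$ takes at most $t$ retrainings.

Draw $t$ uniformly from $\{0,\dots,r\}$ and put $h=h_t(D)$. From one further split, compute $\hat v=b^{-1}\sum_i a(x_i)y_i^2$, with $\hat v=0$ on failure. Our estimate is

$$\widehat{\mathrm{MSE}}=\|f\|^2-2\langle f,h\rangle+\hat v. \tag{3}$$

**Lemma 2.** For every algorithm and every split of cost $\delta$,

$$\mathbb E\langle f,u-h\rangle^2\le\frac1{r+1}+4\delta,\qquad \mathbb E(\hat v-\mathbb E_{op}y^2)^2\le\delta.$$

We use three splits. To *mark* the data, select each sample independently with probability $w(x)/(2B)$. Marked inputs then follow $p_{op}$. Let $p_0$ be the law of an unmarked input.

- **(a)** Release the last $b$ samples and delete them. Here $a=w$.
- **(b)** Mark the data, release $b$ marked samples chosen uniformly, and delete them. Here $a=1$.
- **(c)** Proceed as in (b), but replace the released samples by independent draws from $p_0\otimes U$.

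Each split fails if too few samples are available.

**Lemma 3.** In either setting, one of these splits, with a suitable $b$, has cost $\delta\lesssim(1+s_*)^{-1/2}$.

### 3.2 Theoretical analysis

Our main result states that this method is optimal in every parameter.

**Theorem 4.** In both (R) and (L), for every $r\ge0$,

$$E_r\asymp(1+s_*)^{-1/4}+(1+r)^{-1/2}. \tag{4}$$

The first term remains a lower bound for estimators that know $A$ completely.

The upper bound follows from Eqs. (1) and (3) and Lemmas 2 and 3. The lower bounds are Theorems 9 and 10 below. Table 1 lists the main cases.

*Table 1: Orders of magnitude, for $n\ge B$ and, in the last row, $\gamma n\ge1$.*

| Sampling | Best possible error | Retrainings needed |
|---|---|---|
| Fixed size, arbitrary labels | $1$ | no number gives consistency |
| Poisson size | $(n/B)^{-1/8}$ | $(n/B)^{1/4}$ |
| Size uniform on $\{0,\dots,2n\}$ | $(n/B)^{-1/4}$ | $(n/B)^{1/2}$ |
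| Fixed size, label noise | $(n\min\{\gamma,1/B\})^{-1/8}$ | $(n\min\{\gamma,1/B\})^{1/4}$ |

The case $r=0$ is the access model of Anonymous (2023), and there no method is uniformly consistent. With retraining, the MSE is uniformly estimable exactly when $s_*\to\infty$ and $r\to\infty$. Also, covariate shift costs nothing in (R) as long as $s\le\sqrt{n/B}$.

### 3.3 Practical modifications: bounded models and finite precision

The hard instance for Theorem 4 uses a model that is large on a small region, and labels with very many digits. Either feature can be removed in a natural variant of the problem.

First, deployment may itself change the inputs, as when a learned policy decides which cases are served.

**Proposition 5.** Suppose each run of $A$ returns a model $|f|\le1$ together with its operational distribution $p_{op}=w\,p_{tr}$, where $\mathbb E_{tr}w^2\le2$. With unlimited retraining, the minimax error is $\asymp(1+s_*)^{-1/4}$, where $s_*$ is computed with $B=1$.

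Second, long labels are not needed against estimators with a bounded number of retrainings.

**Proposition 6.** In setting (R), Eq. (4) remains true when labels are restricted to $O(\log((2+r)(2+s_*)))$ binary digits.

## 4 Hard instances

We give one instance for each term of Eq. (4).

### 4.1 An instance against unlimited retraining

We want the sample to determine the labels on a region of mass about $q\asymp(1+s_*)^{-1/2}$, up to one common sign. A model of norm about one on that region then has an MSE that is uncertain by about $\sqrt q$.

Heuristically, a fixed region is exactly one sample short of being resolved with probability about $(nq)^{-1/2}$. Disjoint regions therefore suffice only for $q\lesssim n^{-1/3}$. To go further, we use many overlapping regions, and we must keep the resolved ones from revealing the unresolved one.

**Data.** The inputs are $[M]=\{1,\dots,M\}$. Take a finite family of *blocks* $G_j\subseteq[M]$ with integer *budgets* $k_j\ge0$. For $S\subseteq[M]$, call block $j$ *intact at $S$* if $|G_j\cap S|\le k_j$, and *tight at $S$* if equality holds. The *core* of a tight block is

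$$C_j(S)=G_j\setminus\Big(S\cup\bigcup_{l\ne j,\ l\text{ intact at }S}G_l\Big).$$

Two points are *linked at $S$* if they lie in the same core at $S$. Links formed at smaller samples never cross the boundary of a core.

**Lemma 7.** Let $j$ be tight at $S$, and let $T\subseteq S$. If $x,x'$ are linked at $T$ and $x\in C_j(S)$, then $x'\in C_j(S)$.

Random blocks with geometric budgets supply large cores throughout a window of sample sizes.

**Lemma 8.** Let $N'$ be a nonnegative integer random variable with standard deviation at most $s_*$. Put $q=(4s_*+4)^{-1/2}$ and $c_0=2^{-21}$. There are $M$, blocks and budgets with the following property. If $S$ is the set of $N'$ independent uniform points of $[M]$, then with probability at least $1/6$,

$$|S|\le M/2\quad\text{and some core at $S$ has at least }c_0qM\text{ points}. \tag{5}$$

Fix these blocks. Draw $\sigma\in\{\pm1\}^M$ uniformly, subject to $\sigma_x=\sigma_{x'}$ for all pairs linked at $\varnothing$. For each nonempty $T\subseteq[M]$, define the binary vector

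$$z_T(\sigma)=\big(\mathbf 1\{\sigma_x\ne\sigma_{x'}\}\big)_{x,x'\text{ linked at }T}.$$

Draw binary vectors $(\zeta_{T,x})_{x\in T}$, called shares, uniformly subject to $\sum_{x\in T}\zeta_{T,x}=z_T(\sigma)$ modulo 2. Do this independently for all $T$.

Encode the list $(\zeta_{T,x})_{T\ni x}$ by a fixed injection as a number $\tau_x\in[0,\varepsilon]$, where $0<\varepsilon\le\sqrt{c_0q}/8$. The label of $x$ is

$$y(x)=\sigma_x(1-\tau_x). \tag{6}$$

**Setting.** The algorithm receives the labels on a set $S$. If Eq. (5) holds, it takes the first large core $C$ and puts $\kappa=|C|/M$ and $x_0=\min C$. It recovers $z_S(\sigma)$ from the shares and returns

$$f(x)=\begin{cases}y(x),&x\in S,\\ \sigma_x\sigma_{x_0}/(2\sqrt\kappa),&x\in C,\\ 0,&\text{otherwise}.\end{cases} \tag{7}$$

When $S=\varnothing$, these sign products equal $1$ by construction. If Eq. (5) fails, the middle case is omitted. On data that no labeling (6) could produce, the algorithm returns $0$. In all cases $\|f\|\le1$ under the uniform law. The algorithm depends on the blocks, but not on the realized labeling.

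**Result.** The sample reveals nothing about $\sigma_{x_0}$, which gives the following bound.

**Theorem 9.** In either setting, there are input distributions, a deterministic algorithm $A$ and a prior on admissible $p(y|x)$ such that every estimator satisfies

$$\Pr\Big(\big|\widehat{\mathrm{MSE}}-\mathrm{MSE}(f)\big|\ge c\,(1+s_*)^{-1/4}\Big)\ge\frac1{12}.$$

Here $c>0$ is absolute, and the estimator may know both $A$ and the prior. In setting (R), the labels are noiseless and $A$ interpolates them.

### 4.2 An instance against limited retraining

**Data.** Let $p_{tr}=p_{op}$ be uniform on $[M]$, and draw $y:[M]\to\{\pm1\}$ uniformly. In setting (L), replace each observed label by a draw from $U$ with probability $\gamma$.

**Setting.** Divide $[M]$ into $k=2(r+1)$ equal cells $I_1,\dots,I_k$. The algorithm has $y$ built in. On a data set with input set $T$, it draws a uniform index $J$ and a uniform sign $\xi$, and returns $\xi\sqrt k\,y\,\mathbf 1_{I_J\setminus T}$.

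**Result.** Retraining is uninformative unless it selects the same cell as the deployed model.

**Theorem 10.** In either setting, $E_r\gtrsim(1+r)^{-1/2}$.

## 5 Conclusion

We determined the minimax error of estimating a model's MSE from its own training data. It is governed by the fluctuation in the number of useful labels and by the number of retrainings. For Poisson samples or noisy labels the rate is $n^{-1/8}$, and a one-step check model attains it.

We have not determined the rate on narrower classes. These include binary labels, noise with a uniformly bounded density, and models bounded by one under a fixed operational distribution. Our upper bound covers these classes, but we do not have a matching lower bound for them.

## Appendix

## A Missing proofs

### A.1 Proof of Lemma 2

*Proof.* Put $V_t=\mathbb E\|u-h_t(D)\|^2$ and $e_t=\mathbb E\langle A(D),u-h_t(D)\rangle^2$.

In Eq. (2), condition on $D'\ne\bot$, $f'$ and $h'$, and let $c=\langle f',u-h'\rangle$. The released samples are still i.i.d. Hence $\mathbb E\hat c=c$ and

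$$\mathbb E(\hat c-c)^2\le\frac4b\,\mathbb E_p[a^2f'^2]\le\frac{4\|a\|_\infty}b.$$

Clipping cannot increase the distance to $u$. Since $\|f'\|\le1$,

$$\|u-h_{t+1}(D)\|^2\le\|u-h'\|^2-2c\hat c+\hat c^2=\|u-h'\|^2-c^2+(\hat c-c)^2.$$

For a fixed data set $d$, define

$$F(d)=\mathbb E\big[\|u-h_t(d)\|^2-\langle A(d),u-h_t(d)\rangle^2\big],$$

and set $F(\bot)=\|u\|^2$. By Cauchy–Schwarz, $0\le F\le4$. Therefore

$$V_{t+1}\le\mathbb EF(D')+\frac{4\|a\|_\infty}b\le\mathbb EF(D)+4\delta=V_t-e_t+4\delta.$$

Summing over $t=0,\dots,r$ and using $V_0\le1$ proves the first claim.

Given success, $\hat v$ is unbiased with variance at most $\|a\|_\infty/b$. On failure its error is at most $1$, and failure has probability at most $\mathrm{TV}(D',D)$. This proves the second claim. ■

### A.2 Proof of Lemma 3

*Proof.* An integer log-concave variable $Z$ satisfies $\max_k\Pr(Z=k)\lesssim(1+\mathrm{Var}\,Z)^{-1/2}$ (Bobkov et al., 2022). Its law is unimodal, so

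$$\mathrm{TV}(Z+1,Z)=\max_k\Pr(Z=k)\lesssim(1+\mathrm{Var}\,Z)^{-1/2}. \tag{8}$$

For each split we assign types to the samples. Given the number of samples of each type, $D$ consists of independent draws from the type distributions, in uniformly random order. The same holds for $D'$ with shifted counts, where a negative count means failure. The released samples are independent draws of one type and are independent of $D'$ given success. Thus each operation is a split, and $\mathrm{TV}(D',D)$ is at most the distance between the count vectors.

By the triangle inequality, this distance is at most $b\beta$, where $\beta\in(0,1]$ bounds the distance for $b=1$. Taking $b=\lceil\sqrt{\|a\|_\infty/\beta}\rceil$ gives $\delta\le3\sqrt{\|a\|_\infty\beta}$. If $s_*<2$, split (b) with $b=1$ has cost at most $2$. We may therefore assume $s_*\ge2$, and it remains to show $\|a\|_\infty\beta\lesssim1/s_*$.

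*Setting (R) with $s\ge\sqrt{nB}$.* Use (a), with a single type. By Eq. (8), $\beta\lesssim1/s$. Since $s_*\le2s/B$, we obtain $B\beta\lesssim1/s_*$.

*Setting (R) with $s<\sqrt{nB}$.* Here $2\le s_*\le\min\{s,2\sqrt{n/B}\}$, so $B\le n$. Use (b), with marked and unmarked types. Put $\rho=1/(2B)$. Given $N$, let $N_1\sim\mathrm{Bin}(N,\rho)$ count the marked samples, and let $J\sim\mathrm{Bin}(N+1,\rho)$.

By Eq. (8), the distance between $(N,N_1)$ and $(N+1,J)$ is $\lesssim1/s$. Given $N$, the likelihood ratio of $N_1+1$ to $J$ at $j$ is $j/((N+1)\rho)$. Their conditional distance is thus at most $((N+1)\rho)^{-1/2}$. By Chebyshev's inequality, the distance between $(N+1,N_1+1)$ and $(N+1,J)$ is at most

$$\Pr(N<n/2)+2\sqrt{B/n}\le4s^2/n^2+2\sqrt{B/n}\le6\sqrt{B/n}.$$

Hence $\beta\lesssim1/s+\sqrt{B/n}\lesssim1/s_*$.

*Setting (L).* Use (c). Since $p(\cdot|x)\ge\gamma U$, the samples can be given three latent types:

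1. marked samples, with probability $\rho_1=1/(2B)$;
2. unmarked samples of law $p_0\otimes U$, with probability $\rho_2=\gamma(1-\rho_1)\ge\gamma/2$;
3. the remainder.

The split changes the counts to $(N_1-b,N_2+b,N_3)$. Given $m=N_1+N_2$, we have $N_1\sim\mathrm{Bin}(m,\pi)$ with $\pi=\rho_1/(\rho_1+\rho_2)$. Also $\mathbb E(m+1)^{-1}\le(n(\rho_1+\rho_2))^{-1}$. By Eq. (8) and Jensen's inequality,

$$\beta\lesssim\mathbb E\big((m+1)\pi(1-\pi)\big)^{-1/2}\le\sqrt{\frac1{n\rho_1}+\frac1{n\rho_2}}\le\frac2{s_*}.\qquad■$$

### A.3 Proof of Lemma 7

*Proof.* Let $x,x'\in C_l(T)$, where $l$ is tight at $T$. Every block intact at $S$ is intact at $T$. In particular, $j$ is intact at $T$ and contains $x$, which forces $l=j$.

Consequently $|G_j\cap T|=k_j=|G_j\cap S|$, so $G_j\cap T=G_j\cap S$. Thus $x'\in G_j\setminus S$. Moreover, $x'$ avoids every other block intact at $T$, and hence every other block intact at $S$. ■

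### A.4 Proof of Lemma 8

*Proof.* Put $n'=\mathbb EN'$. Draw a Poisson number of independent blocks, with mean $q^{-1}(1-q^2)^{-n'}$. Each block contains each point independently with probability $q$. Its budget is independent of its points, with $\Pr(k=i)=q(1-q)^i$ for $i\ge0$.

Fix $S$ with $|S|=m$ and $|m-n'|\le2s_*$. A block is intact with probability

$$\mathbb E(1-q)^{|G\cap S|}=(1-q^2)^m,$$

and tight with $q$ times this probability. The numbers of tight and intact blocks are therefore Poisson with means $\lambda$ and $\lambda/q$, where $\lambda=(1-q^2)^{m-n'}$. Furthermore,

$$|\log\lambda|\le\frac{2s_*q^2}{1-q^2}\le\frac12.$$

By Markov's inequality, there is a tight block and there are at most $10/q$ intact blocks with probability at least

$$1-\exp(-e^{-1/2})-e^{1/2}/10>1/4.$$

This event depends only on the number of blocks, their budgets and their intersections with $S$. Condition on these, on the event. Each point outside $S$ then lies in the core of the first tight block independently, with probability at least

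$$q(1-q)^{10/q}\ge4^{-10}q=2c_0q,$$

where we used $q\le1/2$. As $M\to\infty$, this core has at least $c_0qM$ points with probability tending to one.

By Chebyshev's inequality, $|N'-n'|\le2s_*$ with probability at least $3/4$. Within this bounded window, the sampled points are distinct with probability tending to one. Hence Eq. (5) has probability at least $3/16-o(1)$, which exceeds $1/6$ for large $M$. Some realization of the blocks attains at least this average. ■

### A.5 Proof of Theorem 9

*Proof.* **Step 1: the distribution.** Put $\gamma=0$ in setting (R). For some $B_0\in\{1,B\}$, take the input space $[M]\cup\{0\}$, let $p_{op}$ be uniform on $[M]$, and set

$$p_{tr}=B_0^{-1}p_{op}+(1-B_0^{-1})\delta_0,\qquad p(\cdot|x)=\gamma U+(1-\gamma)\delta_{y(x)}.$$

Here $y$ is given by Eq. (6), and $y(0)=0$.

Call a sample *useful* if its input lies in $[M]$ and its label comes from the point mass. Eq. (6) has finitely many possible values, so useful samples are almost surely recognizable. The algorithm applies Eq. (7) to them and discards the rest. The discarded samples are independent of the labeling.

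Given $N$, the number of useful samples is $N'\sim\mathrm{Bin}(N,(1-\gamma)/B_0)$. Its standard deviation has the following upper bounds.

| | $B_0=1$ | $B_0=B$ |
|---|---|---|
| (R) | $s$ | $s/B+\sqrt{n/B}$ |
| (L) | $\sqrt{\gamma n}$ | $\sqrt{n/B}$ |

Choose $B_0$ so that the bound is $s_*$, and take the blocks from Lemma 8. The set $S$ of useful inputs is independent of the labeling and satisfies Eq. (5) with probability at least $1/6$.

**Step 2: one sign stays hidden.** Fix such an $S$. Let $\sigma'$ be obtained from $\sigma$ by negating its entries on $C$. Since $C\cap S=\varnothing$, the two vectors agree on $S$.

By Lemma 7, a pair linked at any $T\subseteq S$ has either zero or two points in $C$. Taking $T=\varnothing$ shows that the flip preserves the prior. For nonempty $T\subseteq S$, it shows that $z_T(\sigma')=z_T(\sigma)$.

For $T\not\subseteq S$, at least one share is missing, so the observed shares are uniform whatever $\sigma$ is. For $T\subseteq S$, their law depends only on $z_T(\sigma)$. The data therefore have the same law under $\sigma$ and $\sigma'$. It follows that $\sigma_{x_0}$ is a uniform sign given the data.

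**Step 3: the MSE depends on this sign.** By Eqs. (6) and (7),

$$\|f-y\|^2=\frac1M\sum_{x\in[M]\setminus S}(1-\tau_x)^2+\frac14-\frac{\sigma_{x_0}}{M\sqrt\kappa}\sum_{x\in C}(1-\tau_x).$$

This is within $3\varepsilon$ of $5/4-|S|/M-\sigma_{x_0}\sqrt\kappa$. Also,

$$\mathrm{MSE}(f)=\gamma(\|f\|^2+1/3)+(1-\gamma)\|f-y\|^2.$$

Thus the MSE lies above or below a number determined by the data, according to $\sigma_{x_0}$. Its distance from that number is at least $(\sqrt\kappa-3\varepsilon)/2\ge\sqrt{c_0q}/4$. Every estimate errs by this amount with conditional probability at least $1/2$. Since $\sqrt q\asymp(1+s_*)^{-1/4}$, the theorem follows. ■

### A.6 Proof of Theorem 10

*Proof.* Choose $M$ so that $N\le M/(2k)$ with probability at least $1/2$. Draw in advance the seeds $(J_0,\xi_0)$ of the deployed model and $(J_i,\xi_i)$, $1\le i\le r$, of the retrainings. With probability at least $1/4$, we have both $N\le M/(2k)$ and $J_i\ne J_0$ for all $i\ge1$.

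Let $S$ be the set of training inputs. Negate $\xi_0$, and negate $y$ on $I_{J_0}\setminus S$. This map preserves the probability measure and the event above. On that event, it changes neither $D$, nor $f$, nor any retrained model. So $\xi_0$ is a uniform sign given the event and the estimator's observations.

The terms $\|f\|^2$ and $\mathbb E_{op}y^2$ in Eq. (1) are known. The remaining term is

$$-2(1-\gamma)\,\xi_0\sqrt k\,|I_{J_0}\setminus S|/M,$$

whose magnitude is at least $1/(2\sqrt k)$. The error averaged over $y$ is therefore at least $1/(8\sqrt k)$. Some fixed $y$, together with its algorithm, attains this bound. ■

### A.7 Proof of Proposition 5

*Proof.* With inner products in $L^2(p_{tr})$ and $u_2(x)=\mathbb E[y^2|x]$,

$$\mathrm{MSE}(f)=\mathbb E_{tr}[wf^2]-2\langle wf,u\rangle+\langle w,u_2\rangle.$$

Both $wf/\sqrt2$ and $w/\sqrt2$ have norm at most one. Apply Lemmas 2 and 3 to each, with reference distribution $p_{tr}$ and $B=1$. For the second, replace $y_i$ by $y_i^2$ in Eq. (2); the proof of Lemma 2 is unchanged. This gives the upper bound.

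For the lower bound, use the instance of A.5 with $B_0=1$. When Eq. (5) holds, return

$$f(x)=\sigma_x\sigma_{x_0}\mathbf 1_C(x),\qquad w=1-\sqrt\kappa+\mathbf 1_C/\sqrt\kappa.$$

Otherwise return $f=0$ and $w=1$. In the first case, $\mathbb E_{tr}w=1$, $\mathbb E_{tr}w^2=2-\kappa$ and $p_{op}(C)\ge\sqrt\kappa$. The noiseless MSE is within $4\varepsilon$ of $1+p_{op}(C)(1-2\sigma_{x_0})$. The conclusion follows as in Steps 2 and 3 of A.5. ■

### A.8 Proof of Proposition 6

*Proof.* In setting (R), Theorem 10 uses binary labels. Only the first term of Eq. (4) needs proof.

Modify A.5 by dropping the shares. Choose powers of two $\varepsilon\asymp\sqrt q$ and $Q\asymp r+1$, with $\varepsilon\le\sqrt{c_0q}/8$ and $Q\ge24(r+1)$. Draw the $\tau_x$ independently and uniformly from $\{j\varepsilon/Q:0\le j<Q\}$. The labels then have the stated precision.

Build $y$ into the algorithm. It returns Eq. (7) if all supplied labels agree with $y$, and returns $0$ otherwise.

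Consider a simulated run that answers $0$ to every query containing an input in $[M]\setminus S$, and answers the other queries correctly. Its answers depend only on the labels on $S$ and on products of signs linked at subsets of $S$. By Lemma 7, they are unchanged when $\sigma$ is negated on $C$. As in A.5, the simulated estimator errs by at least $\sqrt{c_0q}/4$ with probability at least $1/12$.

The real and simulated runs can first differ only at a query that supplies the exact label of its first input in $[M]\setminus S$. The simulated run is independent of $(\tau_x)_{x\notin S}$, so this happens with probability at most $r/Q\le1/24$. The real estimator thus makes the stated error with probability at least $1/24$. Fixing a suitable $y$ completes the proof. ■
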